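\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bpi}{\bar{\pi}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Irreversible Langevin samplers and large deviations: a time reversal approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos showed that a drift $C$ which preserves the Gibbs measure
of a Langevin diffusion can only increase the Donsker--Varadhan rate function, and they
computed the increase at measures with a smooth positive density. We derive their theorem
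from one observation: reversing time changes $C$ into $-C$ and leaves the empirical measure
unchanged. The rate function is therefore even in $C$, and their formula becomes the
theorem of Pythagoras. The argument uses no density, so it gives the inequality and the
exact increase for all probability measures at once. We also recover the consequences for
observables and for the asymptotic variance, and we correct the criterion for strict
variance reduction.
\end{abstract}

\maketitle

\textbf{AMS}: 60F10, 60J60, 65C05

\section{Introduction}\label{S:Intro}

Averages with respect to a Gibbs measure $\bpi(dx)\propto e^{-2U(x)}dx$ can be estimated
from one long trajectory of the diffusion
\begin{equation}\label{Eq:SDE}
dX_t=\left[-\nabla U(X_t)+C(X_t)\right]dt+dW_t,\qquad \dv(Ce^{-2U})=0 .
\end{equation}
Each such vector field $C$ gives a sampler, and $C=0$ gives the reversible one. The
samplers can be compared through their spectral gaps \cite{HHS}, through their asymptotic
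variances \cite{DLP,HNW}, or through the large deviation rate function $I_C$ of the
empirical measure $\pi_t=\frac1t\int_0^t\delta_{X_s}\,ds$.

The last comparison was carried out by Rey-Bellet and Spiliopoulos. Their main theorem
\cite[Theorem 2.2]{RS15} states that $I_C(\mu)\ge I_0(\mu)$ for every probability measure
$\mu$. When $\mu$ has a smooth positive density, it also gives the difference explicitly
and says when it vanishes. Their proof starts from G\"artner's representation of the rate
function by an elliptic equation \cite{Gartner}.

Later proofs work with the variational formula of Donsker and Varadhan. The test function
$(d\mu/d\bpi)^{1/2}$ yields the inequality whenever it is admissible
\cite[Lemma 3]{RS16}; see \cite{KJZ17} for Markov chains. Factoring $(d\mu/d\bpi)^{1/2}$
out of a general test function yields the difference as well. This is the variational
Witten transform of Ferr\'e and Stoltz \cite[Theorem 3.3]{FS}, who build on Bodineau and
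Lefevere \cite{BL} and treat far more general diffusions. It is the simplest earlier proof
that we know, and it is the one followed in recent work such as \cite{WTWZ}. All these
arguments compute with the density of $\mu$ and need it to be regular. Reaching every $\mu$
takes a second argument, either by approximation or by a comparison of principal
eigenvalues and Legendre duality.

The proof given here replaces both the computation and the second argument by a symmetry.
A path and its time reversal have the same empirical measure, so $I_C=I_{-C}$. As a supremum
of affine functions of $C$, the quantity $I_C(\mu)$ is convex in $C$. Hence
\[
I_0(\mu)\le\tfrac12\left(I_C(\mu)+I_{-C}(\mu)\right)=I_C(\mu)\qquad\text{for every }\mu .
\]
The exact formula costs no more. When it is finite, $I_{\delta C}(\mu)$ is a quadratic
polynomial in $\delta$, and the symmetry removes its linear term.

The ingredients are not new. Time reversal of stationary diffusions is classical
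\cite{Nelson}, and it is known that occupation statistics do not detect it; see
\cite{KL,Pemmasani} for finite chains. Orthogonality relations are derived from the adjoint
dynamics, at the level of densities and currents, in macroscopic fluctuation theory
\cite{MFT} and by Kaiser, Jack and Zimmer \cite{KJZ18}. That idea is the closest to ours.
Levinger's theorem \cite{Levinger} on the Perron root of $(1-s)A+sA^{T}$ is a matrix
analogue of the inequality. Our contribution is to apply the symmetry to the variational
formula at a fixed, arbitrary $\mu$, where it gives the whole theorem.

Section \ref{S:Main} contains the statements. The main theorem is proved in Section
\ref{S:DV}. Section \ref{S:Obs}, which is not needed for that proof, treats the remaining
results of \cite{RS15}, on observables and on the asymptotic variance.

\section{Main results}\label{S:Main}

We work under the hypothesis of \cite{RS15}.

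\medskip
\noindent{\bf (H)} $E$ is a smooth Riemannian manifold which is compact, connected and has
no boundary. For some $\alpha\in(0,1)$, the function $U$ is of class $\cC^{(2+\alpha)}$ and
the vector field $C$ is of class $\cC^{(1+\alpha)}$, with $\dv(Ce^{-2U})=0$.
\medskip

Hypothesis {\bf (H)} remains true if $C$ is multiplied by a real number or if $\alpha$ is
decreased. We may therefore use a single H\"older exponent throughout. The generator of
\eqref{Eq:SDE} is
\[
\cL_C=\cL_0+C\cdot\nabla,\qquad \cL_0=\tfrac12\Delta-\nabla U\cdot\nabla .
\]

We recall two textbook facts about an operator $A=\frac12\Delta+b\cdot\nabla$ on $E$ with
$b\in\cC^{(1+\alpha)}$. They come from the Schauder estimates, the maximum principle and
the Krein--Rutman theorem. The second is not needed for the main theorem.
\begin{itemize}
\item[(E1)] As maps from $\cC^{(2+\alpha)}$ to $\cC^{(\alpha)}$, the operator $1-A$ is
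bijective, while $A$ has the constants as kernel and a range of codimension one. Hence, if
a probability measure $m$ annihilates this range, then the range consists of all
$F\in\cC^{(\alpha)}$ with $\int F\,dm=0$, and $m$ is the only such measure.
\item[(E2)] For $V\in\cC^{(\alpha)}$, the operator $A+V$ has a positive eigenfunction in
$\cC^{(2+\alpha)}$, unique up to a constant factor.
\end{itemize}
The first assertion of (E1) shows that $\cC^{(2+\alpha)}$, and so also $\cC^2$, is a core
for the generator $\cL_C$ on $\cC(E)$.

Let $\cP(E)$ be the compact space of probability measures on $E$ with the weak topology. For
$\mu\in\cP(E)$ and vector fields $Y,Z$, put $\langle Y,Z\rangle_\mu=\int Y\cdot Z\,d\mu$, and
let $\|\cdot\|_\mu$ be the associated norm. As in \cite{RS15}, the object of study is
supplied by the theorem of Donsker--Varadhan and G\"artner \cite{DV,Gartner}: for every
initial law, $\pi_t$ satisfies a large deviation principle in $\cP(E)$ with rate function
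$I_C(\mu)=\sup_u\int(-\cL_Cu/u)\,d\mu$, where $u$ runs over the positive functions in the
domain of $\cL_C$. Restricting $u$ to the core $\cC^2$ and writing $u=e^\phi$, this reads
\begin{equation}\label{Eq:DV}
I_C(\mu)=\sup_{\phi\in\cC^2}\left\{-\int\cL_0\phi\,d\mu-\langle C,\nabla\phi\rangle_\mu
-\frac12\|\nabla\phi\|_\mu^2\right\}.
\end{equation}

Let $\cG_\mu$ be the closure of $\{\nabla\phi:\phi\in\cC^2\}$ in the Hilbert space of
$\mu$-square-integrable vector fields. Let $C_\mu$ be the orthogonal projection of $C$ onto
$\cG_\mu$, and set
\[
K(\mu)=\tfrac12\|C_\mu\|_\mu^2<\infty .
\]

\begin{theorem}\label{T:measure}
Assume {\bf (H)}. For every $\mu\in\cP(E)$ and every $\delta\in\mathbb{R}$,
\begin{equation}\label{Eq:Main}
I_{\delta C}(\mu)=I_0(\mu)+\delta^2K(\mu)\qquad\text{in }[0,\infty].
\end{equation}
In particular $I_C(\mu)\ge I_0(\mu)$. If $\mu(dx)=p(x)dx$ with
$p=e^{2G}\in\cC^{(2+\alpha)}$ positive, then
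\begin{equation}\label{Eq:K}
K(\mu)=\frac12\int_E|\nabla\psi_C-\nabla U|^2\,d\mu ,
\end{equation}
where $\psi_C$ is the solution, unique up to an additive constant, of
\begin{equation}\label{Eq:psi}
\dv\left[p\left(-\nabla U+C+\nabla\psi_C\right)\right]=0 .
\end{equation}
For such $\mu$,
\[
I_C(\mu)=I_0(\mu)\iff\dv(pC)=0\iff C\cdot\nabla(G+U)=0 .
\]
\end{theorem}

This contains Theorems 2.2 and 2.3 of \cite{RS15}, where \eqref{Eq:Main} is stated for smooth
positive densities.

Next, let $f\in\cC^{(\alpha)}$ be an observable with mean $\bar f=\int f\,d\bpi$. Its time
average has the rate function
\[
\tilde I_{f,C}(\ell)=\inf\left\{I_C(\mu):\ \mu\in\cP(E),\ \int f\,d\mu=\ell\right\}.
\]

\begin{theorem}\label{T:observable}
Assume {\bf (H)}, and let $f\in\cC^{(\alpha)}$ and $\ell\in(\min f,\max f)$. Then
$\tilde I_{f,C}(\ell)\ge\tilde I_{f,0}(\ell)$. The infimum defining $\tilde I_{f,0}(\ell)$ is
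attained at exactly one measure. It has the form $e^{2G}dx$, where $G\in\cC^{(2+\alpha)}$
and, for some constants $\beta$ and $\lambda$,
\begin{equation}\label{Eq:Poisson}
\lambda-\beta f=\tfrac12\Delta(G+U)+\tfrac12|\nabla G|^2-\tfrac12|\nabla U|^2 .
\end{equation}
We have $\tilde I_{f,C}(\ell)=\tilde I_{f,0}(\ell)$ if and only if $C\cdot\nabla(G+U)=0$. In
that case $\beta$ is a subgradient of $\tilde I_{f,C}$ at $\ell$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 2.4]{RS15} together with its converse. The last sentence identifies
$\beta$ with the Legendre dual parameter called $\widehat\beta(\ell)$ there. The statement
in \cite{RS15} has $\widehat\beta f$ on the left of \eqref{Eq:Poisson}. The sign and the
constant written here are those of the eigenvalue equation obtained in its proof.
\end{remark}

Finally, (E1) provides a solution $g_C\in\cC^{(2+\alpha)}$ of $-\cL_Cg_C=f-\bar f$. The
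variance in the central limit theorem for the time average of $f$ is
$\sigma^2_{f,C}=2\int(f-\bar f)g_C\,d\bpi$, see \cite{Bhattacharya}.

\begin{theorem}\label{T:variance}
Assume {\bf (H)} and let $f\in\cC^{(\alpha)}$ be nonconstant.
\begin{itemize}
\item[(a)] We have $\sigma^2_{f,C}\le\sigma^2_{f,0}$, with equality if and only if
$C\cdot\nabla g_0=0$.
\item[(b)] Let $\mu_\ell$ attain $\tilde I_{f,C}(\ell)$, and suppose that
$(\mu_\ell-\bpi)/(\ell-\bar f)$ converges weakly to $q\,dx$ as $\ell\to\bar f$. If
$\dv(qC)\ne0$, then $\sigma^2_{f,C}<\sigma^2_{f,0}$.
\end{itemize}
\end{theorem}

The inequality in (a) and its equality case are known; see \cite{HNW,DLP}. Part (b) is the
criterion of \cite[Remark 2.8]{RS15}, which is the condition used in the proof of
\cite[Theorem 2.7]{RS15}. The statement of that theorem assumes instead that
$\tilde I_{f,C}>\tilde I_{f,0}$ on a punctured neighborhood of $\bar f$. The following example
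shows that this assumption is not sufficient.

\begin{example}\label{Ex:cell}
On $E=(\mathbb{R}/2\pi\mathbb{Z})^2$ take $U=0$, $C=(\sin y,-\sin x)$ and
$f=\cos x+\cos y$. Then $\bar f=0$, $g_0=2f$ and $C\cdot\nabla g_0=0$, so that
$\sigma^2_{f,C}=\sigma^2_{f,0}=4$.

Suppose that $\tilde I_{f,C}(\ell)=\tilde I_{f,0}(\ell)$ for some $\ell\in(-2,2)$, and take
$G$ and $\beta$ from Theorem \ref{T:observable}. By \eqref{Eq:Poisson}, $e^G$ is a positive
eigenfunction of $\frac12\Delta+\beta f$. By (E2), applied on the circle and on $E$, we have
$G=w(x)+w(y)$, where $w''+(w')^2+2\beta\cos x$ is constant. Evaluating $C\cdot\nabla G=0$ at
$y=\pi/2$ gives $w'(x)=k\sin x$ for a constant $k$. Thus $(k+2\beta)\cos x+k^2\sin^2x$ is
constant, which forces $k=0$. So $G$ is constant and $\ell=0$. Consequently
$\tilde I_{f,C}(\ell)>\tilde I_{f,0}(\ell)$ for $0<|\ell|<2$, although the two variances agree.
\end{example}

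\section{The Donsker--Varadhan functional}\label{S:DV}

For $u,v\in\cC^2$, the divergence theorem and $\dv(Ce^{-2U})=0$ give
\begin{equation}\label{Eq:IBP}
-\int v\,\cL_0u\,d\bpi=\frac12\langle\nabla u,\nabla v\rangle_{\bpi},\qquad
\int v\,C\cdot\nabla u\,d\bpi=-\int u\,C\cdot\nabla v\,d\bpi .
\end{equation}
Hence $\int v\,\cL_Cu\,d\bpi=\int u\,\cL_{-C}v\,d\bpi$. Since $\cC^2$ is a core, this
identity extends to the domains of the two generators.

\begin{lemma}\label{L:even}
Under {\bf (H)} we have $I_C=I_{-C}$ on $\cP(E)$.
\end{lemma}

\begin{proof}
Let $T^{\pm}_t$ be the transition semigroups of $\cL_{\pm C}$. By the identity above,
$\int(T^+_su)(T^-_{t-s}v)\,d\bpi$ has zero derivative in $s$ for $u,v\in\cC^2$. Comparing
$s=0$ with $s=t$ gives
\[
\bpi(dx)\,T^+_t(x,dy)=\bpi(dy)\,T^-_t(y,dx).
\]
By the Markov property, if $X$ is the $\cL_C$-diffusion started from $\bpi$, then
$(X_{t-s})_{0\le s\le t}$ has the law of the $\cL_{-C}$-diffusion started from $\bpi$. But
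\[
\frac1t\int_0^t\delta_{X_{t-s}}\,ds=\frac1t\int_0^t\delta_{X_s}\,ds .
\]
So $\pi_t$ has the same law for the two diffusions, for every $t$. A family of laws has at
most one rate function \cite[Lemma 4.1.4]{DZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:measure}]
Fix $\mu\in\cP(E)$. If $I_{\delta C}(\mu)=\infty$ for all $\delta$, then \eqref{Eq:Main}
holds. Otherwise $M=I_{\delta_0C}(\mu)$ is finite for some $\delta_0$. Replacing $\phi$ by
$s\phi$ in \eqref{Eq:DV} and optimizing over $s\in\mathbb{R}$, we get
\[
\left|\int\cL_0\phi\,d\mu\right|\le\left(\sqrt{2M}+|\delta_0|\,\|C\|_\mu\right)\|\nabla\phi\|_\mu .
\]
By the Riesz representation theorem there is $a\in\cG_\mu$ with
$-\int\cL_0\phi\,d\mu=\langle a,\nabla\phi\rangle_\mu$ for all $\phi\in\cC^2$. Then
\eqref{Eq:DV} becomes, for every $\delta$,
\begin{equation}\label{Eq:square}
I_{\delta C}(\mu)=\sup_{Y\in\cG_\mu}\left\{\langle a-\delta C_\mu,Y\rangle_\mu
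-\tfrac12\|Y\|_\mu^2\right\}=\tfrac12\|a-\delta C_\mu\|_\mu^2 .
\end{equation}
By Lemma \ref{L:even} the values at $\delta=1$ and $\delta=-1$ agree. Thus
$\langle a,C_\mu\rangle_\mu=0$, and \eqref{Eq:Main} follows.

It remains to identify the terms when $p=e^{2G}\in\cC^{(2+\alpha)}$. Writing
$pC=e^{2(G+U)}\,Ce^{-2U}$, we see that
\begin{equation}\label{Eq:div}
\dv(pC)=2p\,C\cdot\nabla(G+U).
\end{equation}
With $\xi=\psi_C-U$, equation \eqref{Eq:psi} is
$(\frac12\Delta+\nabla G\cdot\nabla)\xi=-\dv(pC)/(2p)$. By (E1) with $m=\mu$, it has a solution,
unique up to a constant. In weak form it says that $C+\nabla\xi$ is orthogonal to $\cG_\mu$.
Hence $C_\mu=-\nabla\xi$, which proves \eqref{Eq:K} and shows that $K(\mu)=0$ exactly when
$\dv(pC)=0$. Finally $I_0(\mu)$ is finite, because \eqref{Eq:IBP} with $v=d\mu/d\bpi$ shows
that \eqref{Eq:square} holds with $a=\nabla(G+U)$. The two equivalences now follow from
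\eqref{Eq:Main} and \eqref{Eq:div}.
\end{proof}

\begin{remark}
The large deviation principle can be avoided altogether if \eqref{Eq:DV} is taken as the
definition of $I_C$, since Lemma \ref{L:even} also follows from (E2). Given a positive
$u\in\cC^{(2+\alpha)}$, put $V=-\cL_Cu/u$ and choose $v>0$ with $(\cL_{-C}+V)v=\kappa v$. Then
$\kappa\int uv\,d\bpi=\int v\,(\cL_C+V)u\,d\bpi=0$, so $\cL_{-C}v/v=\cL_Cu/u$. This gives
$I_{-C}\ge I_C$, and exchanging $C$ with $-C$ gives equality.
\end{remark}

\section{Large deviations for observables and the asymptotic variance}\label{S:Obs}

\subsection{Large deviations for observables}
Since \eqref{Eq:Main} holds for every $\mu$, we do not need the regularity of minimizers of
the irreversible problem, which is the content of \cite[Proposition 4.1]{RS15}. Only the
reversible problem has to be solved. The resulting condition, that the reversible ground
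state be a first integral of $C$, is familiar from the study of principal eigenvalues
\cite{BHN,LL}.

\begin{proof}[Proof of Theorem \ref{T:observable}]
The inequality follows from $I_C\ge I_0$. Both infima are attained, because $I_0$ and $I_C$ are
lower semicontinuous and the constraint set is compact.

The function $\tilde I_{f,0}$ is convex. It is finite on $(\min f,\max f)$, since each point of
this interval is the mean of $f$ under some smooth positive density. It therefore has a
subgradient $\beta$ at $\ell$. For all $\mu\in\cP(E)$ we then have
\[
I_0(\mu)-\beta\int f\,d\mu\ \ge\ \tilde I_{f,0}(\ell)-\beta\ell ,
\]
with equality if $\mu$ attains $\tilde I_{f,0}(\ell)$.

By (E2) there are $h\in\cC^{(2+\alpha)}$ and $\lambda\in\mathbb{R}$ with
$(\cL_0+\beta f)e^h=\lambda e^h$, that is,
\[
\cL_0h+\tfrac12|\nabla h|^2=\lambda-\beta f .
\]
With $G=h-U$ this is \eqref{Eq:Poisson}. Add a constant to $h$ so that $m=e^{2G}dx$ is a
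probability measure, and put $A=\frac12\Delta+\nabla G\cdot\nabla$. Replacing $\phi$ by
$h+\phi$ in \eqref{Eq:DV} gives
\[
I_0(\mu)-\beta\int f\,d\mu+\lambda
=\sup_{\phi\in\cC^2}\left\{-\int A\phi\,d\mu-\frac12\|\nabla\phi\|^2_\mu\right\}.
\]
The right side is nonnegative. By scaling $\phi$, it vanishes exactly when
$\int A\phi\,d\mu=0$ for all $\phi$, which by (E1) means $\mu=m$. Thus $m$ is the only minimizer
of $I_0(\mu)-\beta\int f\,d\mu$, and so it is the one measure attaining $\tilde I_{f,0}(\ell)$.

Now $\tilde I_{f,C}(\ell)$ is the minimum of $I_0+K$ over the same constraint set, and
$K\ge0$. It equals $\tilde I_{f,0}(\ell)$ if and only if $K(m)=0$, that is,
$C\cdot\nabla(G+U)=0$. In that case the line of slope $\beta$ which supports $\tilde I_{f,0}$
at $\ell$ also supports $\tilde I_{f,C}$ there.
\end{proof}

\subsection{Asymptotic variance}
Part (a) of Theorem \ref{T:variance} is a standard energy computation, and part (b) is one
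more application of \eqref{Eq:Main}.

\begin{proof}[Proof of Theorem \ref{T:variance}]
(a) Multiply each of the equations $f-\bar f=-\cL_Cg_C$ and $f-\bar f=-\cL_0g_0$ by $2g_C$ and
use \eqref{Eq:IBP}. This gives
$\sigma^2_{f,C}=\|\nabla g_C\|_{\bpi}^2=\langle\nabla g_0,\nabla g_C\rangle_{\bpi}$, and in the
same way $\sigma^2_{f,0}=\|\nabla g_0\|_{\bpi}^2$. Therefore
\[
\sigma^2_{f,0}-\sigma^2_{f,C}=\|\nabla g_0-\nabla g_C\|_{\bpi}^2 .
\]
By (E1) the right side vanishes if and only if $\cL_C(g_0-g_C)=C\cdot\nabla g_0$ is zero.

(b) Suppose that both variances equal $\sigma^2$, which is positive as $f$ is nonconstant. By
(a) we have $C\cdot\nabla g_0=0$. Normalize $\int g_0\,d\bpi=0$ and put
$\epsilon=\ell-\bar f$. For small $\epsilon$, the measure $\nu=\rho\,\bpi$ with
$\rho=1+2\epsilon g_0/\sigma^2$ is a probability measure with $\int f\,d\nu=\ell$ and
$K(\nu)=0$. By \eqref{Eq:square} with $a=\frac12\nabla\log\rho$,
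\[
I_C(\mu_\ell)\le I_C(\nu)=I_0(\nu)=\frac18\int\frac{|\nabla\rho|^2}{\rho}\,d\bpi
=\frac{\epsilon^2}{2\sigma^2}+o(\epsilon^2).
\]
On the other hand $\mu_\ell\to\bpi$ weakly, so the choice $\phi=\epsilon g_0/\sigma^2$ in
\eqref{Eq:DV} gives
\[
I_0(\mu_\ell)\ge\frac{\epsilon^2}{\sigma^2}-\frac{\epsilon^2}{2\sigma^4}\|\nabla g_0\|^2_{\mu_\ell}
=\frac{\epsilon^2}{2\sigma^2}+o(\epsilon^2).
\]
By \eqref{Eq:Main}, $K(\mu_\ell)=o(\epsilon^2)$. For each $\phi\in\cC^2$ it follows that
\[
\left|\int C\cdot\nabla\phi\,d(\mu_\ell-\bpi)\right|=|\langle C,\nabla\phi\rangle_{\mu_\ell}|
\le\sqrt{2K(\mu_\ell)}\,\max_E|\nabla\phi|=o(\epsilon).
\]
Dividing by $|\epsilon|$ and letting $\epsilon\to0$, we obtain $\int q\,C\cdot\nabla\phi\,dx=0$.
Hence $\dv(qC)=0$, contrary to the assumption.
\end{proof}

\section{Conclusions}

The identity $I_{\delta C}=I_0+\delta^2K$ rests on two facts: the Donsker--Varadhan functional
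of a diffusion is quadratic in the drift, and it is unchanged by time reversal. Neither fact
involves a density, so the identity holds on all of $\cP(E)$. The comparison for observables
then needs only the reversible ground state. A strict increase of the rate function of an
observable need not reduce its variance, which decreases exactly when $C\cdot\nabla g_0$ does
not vanish identically.

\end{document}
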